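# The Anderson Matrix Model with an Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random potential on a three dimensional periodic box, restricted to a momentum shell of fixed width, is an $N\times N$ matrix $H$ with only $n\asymp N^{3/2}$ free parameters. Magnen, Poirot and Rivasseau introduced such constrained matrices to study the Anderson model. We ask what happens to the spectrum when their Gaussian weight is multiplied by $e^{-n\operatorname{tr}U(H)}$. For even convex $U$ we show that the limiting eigenvalue distribution is still a semicircle, and we compute its radius and the free energy. This gives in closed form the exponential rate for the probability that $\|H\|$ is small. For Lipschitz functionals of the eigenvalue distribution, convex or not, we show that the variational bound with Gaussian trial measures is exact to leading order. We also obtain Wigner's law for every isotropic log-concave potential, and a capacity bound on the probability that the spectrum lies in a given compact set.

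## 1. Introduction

In [MPR] Magnen, Poirot and Rivasseau observed that a weak random potential, seen by an electron of given energy in three dimensions, is a random matrix whose entries are tied together by momentum conservation. They asked for a general theory of such constrained matrices.

The theory of unconstrained matrices has two starting points. One is Wigner's law for the Gaussian weight. The other is the solution by Brézin, Itzykson, Parisi and Zuber [BIPZ] of the model with an interaction $\operatorname{tr}U(H)$. There the eigenvalues form a Coulomb gas, whose shape depends on $U$. For instance, confining the spectrum to a short interval makes the density diverge at both ends [DM].

We consider the second problem for the constrained matrices. There is no unitary invariance and no Coulomb gas, but the model can be solved for even convex $U$. The interaction changes the radius of the semicircle and leaves its shape alone. Conditioned on having a small norm, the matrix has a smaller semicircle. The model thus behaves like a large $n$ vector model, for which the Hartree approximation is exact.

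Our main structural result, Theorem III, needs no convexity. Every law of the potential with relative entropy $O(n)$ produces asymptotically the same eigenvalue distribution as a mixture of Gaussian laws, at an extra entropy cost $o(n)$.

All our results concern the spectrum at the macroscopic scale, for one box and one shell. They say nothing about localization or local statistics.

## 2. Constrained Matrices

The two dimensional matrices were studied in [P], [BMR]; see the reviews [B], [DR]. Schenker and Schulz-Baldes [SS] proved Wigner's law in every dimension $d\ge2$ when the Fourier coefficients of the potential are independent. We use their lattice version of the matrices of [MPR]. For recent uses of random matrix methods in the Anderson model, see [H].

The strongest general results are those of Bandeira, Boedihardjo and van Handel [BBH], who compare the typical spectrum of a structured Gaussian matrix with that of a free model. They extend to sums of independent matrices [BH] and to sums with Markov dependence [WS]. The measures considered here have no such independence, and they live on events of Gaussian probability $e^{-cn}$. Lower bounds of order $e^{-cn}$ on small ball probabilities of Gaussian matrix series appear in [AS]. We know of no earlier exact rate at this speed, or conditioned eigenvalue distribution, for the constrained matrices.

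Several of our tools are borrowed. Decomposing a measure by observing it through Gaussian noise is due to Eldan [E], and we use the form given by El Alaoui and Montanari [EM]. These works bound the covariance of the pieces, which leads to mean field approximations in the spirit of [CD]. Here the fluctuations inside a piece contribute at leading order, and we must show that they act as Gaussian ones. For this we use the classical unbiased estimator obtained by adding imaginary noise [St]. The iterated Poincaré inequality in Lemma 3 and Theorem II is in the spirit of [C].

## 3. Notations and Results

### 3.1 Definitions

Fix $w>0$ and let $R\to\infty$. Put
$$\Lambda=\{p\in\mathbb Z^3: R\le|p|\le R+w\},\qquad D=\{k\in\mathbb Z^3:|k|\le 2R+2w\}.$$
Then $N=|\Lambda|\sim4\pi wR^2$ (Lemma 1) and $n=|D|\sim\frac{32\pi}3R^3$.

Let $\mathcal V$ be the $n$ dimensional Euclidean space of real functions $V(x)=\sum_{k\in D}V_ke^{2\pi ik\cdot x}$ on the unit torus, with $|V|^2=\sum|V_k|^2$. Its standard Gaussian measure is called $\mathbf P$. The constrained matrix is
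$$H=H(V),\qquad H_{pq}=N^{-1/2}V_{p-q},\qquad p,q\in\Lambda .$$
We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ for $N\times N$ matrices.

Let $m_k$ be the number of pairs in $\Lambda^2$ with $p-q=k$. Let $\Omega$ multiply $V_k$ by $\omega_k=nm_k/N^2$. Then
$$\sum_k\omega_k=n,\qquad n\operatorname{tr}H(V)^2=\langle V,\Omega V\rangle .$$
Our small parameter is
$$\delta=\frac n{N^5}\sum_k m_k^3 . \tag{1}$$
Lemma 1 gives $\delta=O(R^{-1}\log R)$. The term $k=0$ shows that $\delta\ge n/N^2\ge1/n$.

We write $L(V)$ for the empirical eigenvalue distribution of $H(V)$, and $L(\mu)=\int L(V)\,d\mu(V)$ for a law $\mu$ on $\mathcal V$. Weak convergence is metrized by the bounded distance
$$d(\nu,\nu')=\int_{\mathbb R}|\hat\nu(\tau)-\hat\nu'(\tau)|\,e^{-|\tau|}d\tau .$$
The centered semicircle law of variance $s$ is $\rho_s$. Relative entropy is $S(\mu|\nu)$, and $S(\mu)=S(\mu|\mathbf P)$.

The interacting model is
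$$d\mu_U=Z_U^{-1}e^{-n\operatorname{tr}U(H)}\,d\mathbf P .$$
For $U(x)=\lambda x^2/2$ it is a Gaussian law $\gamma_\lambda$, with $E|V_k|^2=(1+\lambda\omega_k)^{-1}$.

Finally put
$$\varphi(\lambda)=\int_0^2\log\Big(1+\frac{4\lambda}{3x}\Big)\frac{3x^2}8dx,\qquad J(s)=\frac12\sup_{\lambda\ge0}\,[\varphi(\lambda)-\lambda s].$$
The function $s(\lambda)=\varphi'(\lambda)$ decreases from $1$ to $0$, and we call its inverse $\lambda(s)$. We have $J(0)=\infty$, $J=0$ on $[1,\infty)$, and $J'(s)=-\lambda(s)/2$ on $(0,1]$. With $b=2\lambda/3$, integration gives the parametrization
$$s=1-2b+2b^2\log(1+1/b),\qquad J(s)=\tfrac12\,[\log(1+b)-bs]. \tag{2}$$

### 3.2 Power counting

This paragraph is only a motivation. In second order perturbation theory, the Wick ordered part of $\operatorname{tr}H^4$ has variance of order $N^{-2}$. It therefore contributes about $n^2/N^2$ to $\log Z$, while tadpoles contribute about $n$. Without constraints $n=N^2$, and both terms count. Here $n\ll N^2$, so only tadpoles should survive.

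### 3.3 Results

**Theorem I.** *Let $U:\mathbb R\to[0,\infty]$ be even, convex, lower semicontinuous and finite near $0$. Assume that $U(0)=0$ and that $U$ does not vanish identically on $(-2,2)$. Then*
$$f(s)=\int U\,d\rho_s+J(s)$$
*has a unique minimizer $s_*$ on $(0,1]$, and $s_*<1$. As $R\to\infty$:*

*(a) $-n^{-1}\log Z_U\to f(s_*)$.*

*(b) Under $\mu_U$, $L(V)\to\rho_{s_*}$ in probability.*

*(c) One can couple $V'\sim\mu_U$ with $V\sim\gamma_{\lambda(s_*)}$ so that $E|V'-V|^2=o(n)$ and $E\operatorname{tr}(H(V')-H(V))^2\to0$.*

Taking for $U$ a hard wall at $\pm a$, we get
$$\lim_{R\to\infty}\frac1n\log\mathbf P\{\|H\|\le a\}=-J(a^2/4),\qquad 0<a<2, \tag{3}$$
and the conditioned eigenvalue distribution tends to the semicircle on $[-a,a]$.

The bound (4) and Theorem III below use the geometry only through $\delta$. They hold for any finite $\Lambda\subset\mathbb Z^d$ and any finite symmetric $D\supset\Lambda-\Lambda$. They also hold if a fixed Hermitian matrix $H_0$, such as the kinetic energy, is added to $H(V)$ in the definition of $L$.

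**Theorem II.** *Suppose that $\operatorname{Var}_\mu F\le C_P\int|\nabla F|^2d\mu$ for all smooth $F$. Let $\gamma$ be the Gaussian law with the mean and covariance of $\mu$. Then*
$$d(L(\mu),L(\gamma))\le4\,C_P^{3/2}\,\delta^{1/2}. \tag{4}$$
*For the three dimensional shell, $L(V)\to\rho_1$ in probability whenever $V$ is log-concave with mean zero and identity covariance.*

By comparison, the uniform law on the operator norm ball of all Hermitian matrices is log-concave, and its eigenvalues follow the arcsine law.

Call a Gaussian law on $\mathcal V$ *$M$-bounded* if the covariance of $\Omega^{1/2}V$ is at most $M$ times the identity.

**Theorem III.** *For all $K,\epsilon>0$ there are $M,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $V$ have any law $\mu$ with $S(\mu)\le Kn$. Then there are a random variable $Y$, coupled to $V$, and $M$-bounded Gaussian laws $\gamma_Y$ such that*
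$$E\,d\big(L(V),L(\gamma_Y)\big)\le\epsilon,\qquad E\,S(\gamma_Y)\le S(\mu)+\epsilon n .$$
*The mean of $\gamma_Y$ is $E[V|Y]$, and its covariance is at most $\operatorname{Cov}(V|Y)$.*

**Corollary.** *Let $\Phi$ be a real functional on probability measures which is Lipschitz for $d$. As $\delta\to0$,*
$$-\frac1n\log\int e^{-n\Phi(L(V))}d\mathbf P=\inf_{\gamma\ \mathrm{Gaussian}}\Big\{\int\Phi(L(V))\,d\gamma+\frac{S(\gamma)}n\Big\}+o(1). \tag{5}$$

The last theorem applies Theorem III to events which need not be convex. We write $\operatorname{cap}$ for logarithmic capacity.

**Theorem IV.** *For the three dimensional shell and every compact $\mathcal C\subset\mathbb R$,*
$$\limsup_{R\to\infty}\frac1n\log\mathbf P\{\operatorname{spec}H\subset\mathcal C\}\le-J\big(\operatorname{cap}(\mathcal C)^2\big).$$
*If $\mathcal C$ is an interval, the limit exists and equality holds.*

### 3.4 What remains open

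We do not evaluate the infimum in (5) for general $\Phi$, nor prove that it has a limit. We do not know the exact rate when $\mathcal C$ is a union of intervals. In two dimensions $n\asymp N^2$, so $\delta$ is not small and our results give no information.

## 4. Phase Space Analysis

### 4.1 Counting the constraints

**Lemma 1.** *(a) We have $N\sim4\pi wR^2$ and $m_k\le CN/(1+|k|)$. Hence $\sum\omega_k^2\le Cn$ and $\delta\le CR^{-1}\log R$.*

*(b) For bounded continuous $\chi$, uniformly in $p\in\Lambda$,*
$$\frac1n\sum_{k\in D}\chi(\omega_k)\to\int_0^2\chi\Big(\frac4{3x}\Big)\frac{3x^2}8dx,\qquad \frac1N\sum_{q\in\Lambda}\chi(\omega_{p-q})\to\int_0^2\chi\Big(\frac4{3x}\Big)\frac x2dx .$$

**Proof.** Let $u(y)=h(|y|-R)\psi(y/|y|)$, with $h\in C_c^\infty(\mathbb R)$ and $\psi\in C^\infty(S^2)$. Integration by parts gives $|\hat u(\ell)|\le CR^2|\ell|^{-4}$. For fixed $\ell\ne0$ we have $\hat u(\ell)=o(R^2)$, because the Fourier transform of a smooth density on the sphere vanishes at infinity. Poisson summation yields $\sum_pu(p)=R^2\int h\int\psi+o(R^2)$. Squeezing $1_{[0,w]}$ between smooth functions, we get $N\sim4\pi wR^2$ and the equidistribution of $\Lambda/R$ on $S^2$.

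Bipolar coordinates give, for $k\neq0$,
$$\int\phi(|y|)\phi(|y-k|)\,dy=\frac{2\pi}{|k|}\iint_{|r-r'|\le|k|\le r+r'}\phi(r)\phi(r')\,rr'\,dr\,dr' . \tag{6}$$
The unit cubes centered at the points of $\Lambda\cap(\Lambda+k)$ lie in the intersection of two shells of width $w+2$. So (6) gives $m_k\le CR^2/|k|$, and (a) follows.

Now suppose that $k/R\to\kappa$, where $0<|\kappa|<2$ and $\kappa$ is parallel to no nonzero integer vector. Take $u(y)=h(|y|-R)h(|y-k|-R)$. Its support has volume $O(R)$, so $|\hat u(\ell)|\le CR|\ell|^{-4}$. It is invariant under rotations about $\mathbb Rk$, and is supported at distance $\varrho\asymp R$ from this axis. The angular integral in $\hat u(\ell)$ is the Bessel function of order zero at $2\pi\varrho|\ell_\perp|$, where $\ell_\perp$ is the component of $\ell$ orthogonal to $k$. Thus $\hat u(\ell)=o(R)$ for each integer vector $\ell\ne0$.

Poisson summation, (6) and squeezing now give $m_k\sim2\pi w^2R/|\kappa|$, that is,
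$$\omega_k\to\frac4{3|\kappa|}.$$

If $k$ is uniform in $D$, then $k/R$ tends in law to a uniform point of the ball of radius $2$. If $p/R\to e$ and $q$ is uniform in $\Lambda$, then $(p-q)/R$ tends in law to a uniform point of $e-S^2$, whose length has density $x/2$. Both limits give measure zero to the excluded $\kappa$. The extended continuous mapping theorem gives (b), and uniformity in $p$ follows by passing to subsequences. ∎

Two consequences will be used often. For $\lambda\ge0$, uniformly in $p\in\Lambda$,
$$\frac1N\sum_{q\in\Lambda}(1+\lambda\omega_{p-q})^{-1}\to s(\lambda). \tag{7}$$
Also, from the density of $\gamma_\lambda$, every law $\mu$ with finite second moment satisfies
$$S(\mu)=S(\mu|\gamma_\lambda)+\frac n2\Big[\varphi_R(\lambda)-\lambda\int\operatorname{tr}H^2d\mu\Big], \tag{8}$$
where $\varphi_R(\lambda)=n^{-1}\sum_k\log(1+\lambda\omega_k)\to\varphi(\lambda)$. For this limit the bound $\sum\omega_k^2\le Cn$ supplies uniform integrability.

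### 4.2 Loops with three or more vertices

The next bound is deterministic, and it is uniform in the matrices inserted along the loop. The norm $\|\cdot\|_{HS}$ of a multilinear form is the $\ell^2$ norm of its coefficients in an orthonormal basis.

**Lemma 2.** *Let $j\ge3$, and let $X_1,\dots,X_j$ be any $N\times N$ matrices. The form*
$$\mathcal T(W_1,\dots,W_j)=\operatorname{tr}\,[H(W_1)X_1\cdots H(W_j)X_j]$$
*on $\mathcal V^j$ satisfies $\|\mathcal T\|_{HS}\le(\delta/n)^{1/2}\prod\|X_i\|$.*

**Proof.** Extend $W\mapsto H(W)$ to a map $\mathcal H$ from complex $L^2$ of the torus to matrices with the inner product $\operatorname{Tr}A^*B$. The nonzero eigenvalues of $\mathcal H^*\mathcal H$ are the nonzero numbers $m_k/N\le1$. With $e_x=N^{-1/2}(e^{-2\pi ip\cdot x})_{p\in\Lambda}$,
$$\mathcal HW=N^{1/2}\int W(x)\,e_xe_x^*\,dx,\qquad(\mathcal H^*B)(x)=N^{1/2}\langle e_x,Be_x\rangle .$$
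So $\mathcal T$ has the kernel $N^{j/2-1}\prod_i\langle e_{x_i},X_ie_{x_{i+1}}\rangle$, where $x_{j+1}=x_1$. By Bessel's inequality,
$$\|\mathcal T\|_{HS}^2\le N^{-2}\operatorname{Tr}(G_1\cdots G_j),$$
where $G_i$ is the integral operator with kernel $N|\langle e_x,X_ie_y\rangle|^2$.

This operator factors as $G_iW=\mathcal H^*\big(X_i(\mathcal HW)X_i^*\big)$. Hölder's inequality for Schatten norms gives $\|G_i\|_j\le\|X_i\|^2\|\mathcal H\|_{2j}^2$, and then
$$\operatorname{Tr}(G_1\cdots G_j)\le\prod_i\|X_i\|^2\sum_k(m_k/N)^j .$$
The last sum is at most $\sum_k(m_k/N)^3=N^2\delta/n$. ∎

Apply this to $F(V)=\operatorname{tr}e^{i\tau(H_0+H(V))}$, with $H_0$ Hermitian. By Duhamel's formula, $\nabla^jF$ is $(i\tau)^j$ times an average of forms $\mathcal T$, with unitary $X_i$ and permuted arguments. Hence, at every point $V$,
$$\|\nabla^jF\|_{HS}\le|\tau|^j(\delta/n)^{1/2}\qquad(j\ge3). \tag{9}$$
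For the first two derivatives, Cauchy–Schwarz gives
$$|\nabla^jF[W,\dots,W]|\le|\tau|^j\big(\langle W,\Omega W\rangle/n\big)^{j/2}\qquad(j=1,2). \tag{10}$$

### 4.3 Facts about Gaussian laws

Under a Gaussian law $\gamma$ we can write $H=A_0+\sum_ig_iA_i$, with Hermitian $A_i$ and independent standard Gaussians $g_i$. Put
$$\mathcal K(B)=\sum_{i\ge1}A_iBA_i,\qquad\sigma^2=\|\mathcal K(1)\|,\qquad v^2=\sup_{\operatorname{Tr}|B|^2\le1}\sum_{i\ge1}|\operatorname{Tr}A_iB|^2 .$$
The free model is $H_{\rm free}=A_0\otimes1+\sum_iA_i\otimes(a_i+a_i^*)$, where the $a_i^*$ are the creation operators of the full Fock space. Let $L_{\rm free}$ be its spectral distribution with respect to $\operatorname{tr}$ and the vacuum.

We use three results of [BBH] (Lemma 2.5, Corollary 2.2 and Theorem 2.8). With a universal $C$, for $t\ge0$ and $\operatorname{Im}z>0$,
$$\|H_{\rm free}\|\le\|A_0\|+2\sigma, \tag{11}$$
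$$\gamma\big\{\|H\|>\|H_{\rm free}\|+C(v\sigma)^{1/2}(\log N)^{3/4}+Cvt\big\}\le e^{-t^2}, \tag{12}$$
$$\Big|\int\frac{d(L(\gamma)-L_{\rm free})(x)}{z-x}\Big|\le\frac{v^2\sigma^2}{(\operatorname{Im}z)^5}. \tag{13}$$

If $\gamma$ is $M$-bounded, then
$$v^2\le MN/n,\qquad\int d(L(V),L(\gamma))\,d\gamma(V)\le3(M/n)^{1/2}. \tag{14}$$
The first bound follows from $\operatorname{Tr}H(W)^2=(N/n)|\Omega^{1/2}W|^2$. For the second, (10) and the Gaussian Poincaré inequality show that $\operatorname{tr}\cos\tau H$ and $\operatorname{tr}\sin\tau H$ have variance at most $M\tau^2/n$.

We also recall the change of measure inequality: for any event $\mathcal A$,
$$\log\mathbf P(\mathcal A)\ge-\frac{S(\gamma)+\log2}{\gamma(\mathcal A)} . \tag{15}$$

## 5. Convex Interactions

### 5.1 The Gaussian trial measure

Part (b) of the next lemma says that an odd function of $H$, tested against a constrained matrix, looks like a multiple of $H$. The test matrix is allowed to depend on $H$.

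**Lemma 3.** *Fix $\lambda>0$ and put $s=s(\lambda)$. Let $V\sim\gamma_\lambda$ and $H=H(V)$.*

*(a) The moments of $L(\gamma_\lambda)$ converge to those of $\rho_s$; this also holds for $\lambda=0$. Moreover $L(V)\to\rho_s$ in probability and $S(\gamma_\lambda)/n\to J(s)$. Every moment of $\|H\|$ stays bounded, and $\gamma_\lambda\{\|H\|>a\}\to0$ for $a>2\sqrt s$.*

*(b) Let $\psi$ be odd and continuous, with $|\psi(x)|\le C|x|$, and put $\alpha=s^{-1}\int x\psi\,d\rho_s$. Let $W\in\mathcal V$ be coupled to $V$ in any way, with $E|W_k|^2\le4$ for all $k$. Then*
$$E\operatorname{tr}\big[(\psi(H)-\alpha H)\,H(W)\big]\to0 .$$

**Proof.** (a) Odd moments vanish. By Wick's rule, $E\operatorname{tr}H^{2j}$ is a sum over pairings of $2j$ steps. The amplitude of a pairing is $N^{-j-1}$ times a sum over closed walks in $\Lambda$ whose paired steps are opposite. A pair with momentum $\pm k$ carries the weight $s_k=(1+\lambda\omega_k)^{-1}$. For later use, we allow one marked pair to carry instead an arbitrary even weight $\eta_k\in[-1,1]$.

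A walk is determined by $j+1$ points: its origin, and the endpoints of the steps which open a pair. For a planar pairing these points are free, and the pairs are the edges of a tree on them. Removing the unmarked edges leaf by leaf with (7), we find the amplitude
$$s^{j-1}\,n^{-1}\sum_k\omega_k\eta_k+o(1), \tag{16}$$
uniformly in $\eta$. With no marked pair it is $s^j+o(1)$.

For a nonplanar pairing, consider the first step which closes a pair other than the most recent pair still open. Just before this step, the walk is at the endpoint $q$ of the step which opened that most recent pair. The pair being closed has a momentum $k$ which is the difference of two earlier points among the $j+1$. We need $q+k\in\Lambda$. The proportion of choices for which this holds is
$$N^{-3}\sum_km_k^2=O(1/R).$$
So nonplanar amplitudes vanish in the limit. The planar pairings are counted by the Catalan number $c_j$, which proves the convergence of moments.

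The law $\gamma_\lambda$ is $\lambda^{-1}$-bounded, so (14) gives convergence in probability and $v^2=O(1/R)$. The matrix $EH^2$ is diagonal, and $\sigma^2\to s$ by (7). The claims on $\|H\|$ follow from (11) and (12). The entropy follows from (8).

(b) We first prove the claim for $\psi(x)=x^{2j-1}$, for which $\alpha=c_js^{j-1}$. Put $F=\operatorname{tr}H^{2j}/(2j)$, so that
$$\operatorname{tr}\big[(\psi(H)-\alpha H)H(W)\big]=\langle\nabla F-\alpha\Omega V/n,\;W\rangle .$$
Since $E|W|^2\le4n$, it suffices to show that $E|\nabla F-\alpha\Omega V/n|^2=o(1/n)$.

By parity, $E\nabla F=0$. Put $B=E\nabla^2F$. The Poincaré constant of $\gamma_\lambda$ is at most $1$. Using it twice, and then Lemma 2,
$$E|\nabla F-BV|^2\le E\|\nabla^2F-B\|_{HS}^2\le E\|\nabla^3F\|_{HS}^2\le C_j\,\delta/n . \tag{17}$$
The last step uses the boundedness of the moments of $\|H\|$.

Both $F$ and $\gamma_\lambda$ are invariant under translations of the torus. So $B$ multiplies $V_k$ by a real number $B_k=B_{-k}$. By Wick's rule, $\sum_k\eta_kB_k$ equals $1/j$ times the sum of the amplitudes of all pairings with one marked pair. There are $jc_j$ planar terms. Put $\beta_k=B_k-\alpha\omega_k/n$. Then (16), with $\eta_k=\operatorname{sign}\beta_k$, gives $\sum_k|\beta_k|\to0$.

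We also have $|\beta_k|\le C\omega_k/n$, because $|\nabla^2F[W,W]|\le(2j-1)\|H\|^{2j-2}\operatorname{tr}H(W)^2$. Since $\omega_ks_k\le1/\lambda$,
$$E|BV-\alpha\Omega V/n|^2=\sum_k\beta_k^2s_k\le\frac C{\lambda n}\sum_k|\beta_k|=o(1/n).$$
Together with (17), this proves (b) for odd polynomials.

For general $\psi$, choose an odd polynomial $P$ close to $\psi$ in $L^2(\rho_s)$. By (a), $E\operatorname{tr}(\psi-P)^2(H)\to\int(\psi-P)^2d\rho_s$. Since $E\operatorname{tr}H(W)^2\le4$, and $\alpha$ depends continuously on $\psi\in L^2(\rho_s)$, Cauchy–Schwarz completes the proof. ∎

### 5.2 Proof of Theorem I

*The minimizer.* The product $\lambda s(\lambda)$ increases with $\lambda$, hence $\lambda\sqrt{s(\lambda)}$ increases strictly. Since $dJ/d\sqrt s=-\lambda\sqrt s$, the function $J$ is strictly convex in $\sqrt s$ on $(0,1]$. The function $\int U\,d\rho_s=\int U(\sqrt s\,x)\,d\rho_1$ is convex in $\sqrt s$, lower semicontinuous, and finite for small $s$. As $J(0+)=\infty$, there is a unique minimizer $s_*$. Moreover
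$$\int U\,d\rho_s\le\sqrt s\int U\,d\rho_1,\qquad \int U\,d\rho_1>0,\qquad J'(1)=0,$$
so $s_*<1$.

*Lower bound on $Z_U$.* Take $s<s_*$ and $2\sqrt s<a<2\sqrt{s_*}$. Then $U$ is finite and continuous on $[-a,a]$. By Lemma 3(a), for each $\epsilon>0$ the event
$$\Big\{\|H\|\le a,\ \operatorname{tr}U(H)\le\int U\,d\rho_s+\epsilon\Big\}$$
has $\gamma_{\lambda(s)}$-probability tending to $1$. Apply (15), then let $\epsilon\downarrow0$ and $s\uparrow s_*$. We get
$$\limsup\,(-n^{-1}\log Z_U)\le f(s_*). \tag{18}$$

*Regularization.* Put $U_\ell(x)=\inf_y[U(y)+\ell(x-y)^2/2]$. These functions are even, convex and $C^1$, with $|U_\ell'(x)|\le\ell|x|$. They have the same zeros as $U$, and they increase to $U$. The corresponding functions $f_\ell$ are continuous and increase to $f$. So their minimizers $s_\ell$ satisfy $s_\ell\to s_*$ and $f_\ell(s_\ell)\to f(s_*)$.

Fix $\ell$ and put $\lambda=\lambda(s_\ell)>0$. The equation $f_\ell'(s_\ell)=0$ reads
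$$\lambda=s_\ell^{-1}\int xU_\ell'(x)\,d\rho_{s_\ell}. \tag{19}$$

*Upper bound on $Z_U$.* Talagrand's transport inequality [T], applied to the Gaussian law $\gamma_\lambda$ with inverse covariance $1+\lambda\Omega$, gives a coupling of $V'\sim\mu_U$ and $V\sim\gamma_\lambda$ such that $W=V'-V$ satisfies
$$\tfrac12E\langle W,(1+\lambda\Omega)W\rangle\le S(\mu_U|\gamma_\lambda).$$
Write $H=H(V)$ and $H'=H(V')$. Subtract (8) for $\gamma_\lambda$ from (8) for $\mu_U$, and insert this inequality. We obtain
$$S(\mu_U)\ge S(\gamma_\lambda)+\tfrac12E|W|^2-\lambda n\,E\operatorname{tr}[H\,H(W)]. \tag{20}$$
Convexity of $X\mapsto\operatorname{tr}U_\ell(X)$ gives
$$\operatorname{tr}U(H')\ge\operatorname{tr}U_\ell(H')\ge\operatorname{tr}U_\ell(H)+\operatorname{tr}[U_\ell'(H)H(W)]. \tag{21}$$

The density of $\mu_U$ with respect to $\mathbf P$ is even and log-concave. So $\mu_U$ is centered, and its covariance is at most the identity by the Brascamp–Lieb inequality [BL]. Hence $E|W_k|^2\le4$, and Lemma 3(b) applies to $\psi=U_\ell'$. By (19), $\alpha=\lambda$.

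The cross terms in (20) and (21) therefore cancel in the limit. Since $-\log Z_U=S(\mu_U)+nE\operatorname{tr}U(H')$,
$$-\frac1n\log Z_U\ge f_\ell(s_\ell)+\frac1{2n}E|W|^2-o(1). \tag{22}$$
With (18), letting $\ell\to\infty$ proves (a).

*The coupling.* By (18) and (22), $\limsup n^{-1}E|W|^2\le2[f(s_*)-f_\ell(s_\ell)]$. Rescaling each Fourier mode couples $\gamma_\lambda$ to $\gamma_{\lambda(s_*)}$, with mean square distance at most $n|\lambda-\lambda(s_*)|$. Let $\ell\to\infty$ slowly with $R$. We get a coupling of $\mu_U$ with $\gamma_{\lambda(s_*)}$ for which the numbers $d_k=E|V'_k-V_k|^2\le4$ have sum $o(n)$. Then
$$E\operatorname{tr}(H'-H)^2=\frac1n\sum_k\omega_kd_k\le\Big(\frac1n\sum_k\omega_k^2\Big)^{1/2}\Big(\frac4n\sum_kd_k\Big)^{1/2}\to0 .$$
This is (c). Statement (b) follows from (c), Lemma 3(a) and the Hoffman–Wielandt inequality. ∎

## 6. General Laws

### 6.1 Interpolation, and proof of Theorem II

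Let $\zeta$ be a square integrable random vector with mean $m$. Let $G$ be an independent centered Gaussian vector with covariance $\Gamma$. For $F$ with bounded derivatives, put
$$\mathcal R(F)=E\big[\langle\zeta-m,\nabla F(\zeta)\rangle-\operatorname{Tr}\Gamma\nabla^2F(\zeta)\big],$$
$$F_\theta(z)=EF\big(m+\theta(z-m)+\sqrt{1-\theta^2}\,G\big).$$
Differentiating $EF_\theta(\zeta)$ in $\theta$ and integrating by parts in $G$ gives the usual identity
$$EF(\zeta)-EF(m+G)=\int_0^1\mathcal R(F_\theta)\,\frac{d\theta}\theta . \tag{23}$$

To prove Theorem II, take $\zeta=V\sim\mu$ and $\Gamma=\operatorname{Cov}V$, so that $\operatorname{Tr}\Gamma\le nC_P$. Then $\mathcal R(F)=E\langle V-m,\Psi\rangle$, where
$$\Psi=\nabla F(V)-E\nabla F(V)-\big(E\nabla^2F(V)\big)(V-m).$$
Both $\Psi$ and its gradient have mean zero. Two uses of the Poincaré inequality give $E|\Psi|^2\le C_P^2\sup\|\nabla^3F\|_{HS}^2$.

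For $F=\operatorname{tr}e^{i\tau H}$, the bound (9) gives $\|\nabla^3F_\theta\|_{HS}\le|\theta\tau|^3(\delta/n)^{1/2}$. So the right side of (23) has modulus at most $\frac13C_P^{3/2}|\tau|^3\delta^{1/2}$. Integration against $e^{-|\tau|}$ gives (4).

A log-concave law on $\mathbb R^n$ with mean zero and identity covariance has $C_P\le C\log n$, by Klartag's theorem [K]. For such a law $\gamma=\mathbf P$, so (4) and Lemma 3(a) give $L(\mu)\to\rho_1$. Finally, (10) and $\omega_k\le n/N$ give $\operatorname{Var}_\mu F\le2C_P\tau^2/N\to0$. ∎

### 6.2 Integration by parts for an arbitrary law

For $\tau\ge0$, let $\mathcal F_\tau$ be the class of smooth $F:\mathbb R^n\to[-1,1]$ such that, everywhere,
$$|\nabla F|\le\tau n^{-1/2},\qquad\|\nabla^2F\|\le\tau^2/n,\qquad\|\nabla^jF\|_{HS}\le\tau^j(\delta/n)^{1/2}\quad(j\ge3).$$
If $F\in\mathcal F_\tau$, then $F_\theta\in\mathcal F_{\theta\tau}$.

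If moreover $\delta\le1$, then $F^2\in\mathcal F_{2\tau}$. Indeed, $\|\nabla^iF\|_{HS}\le\tau^in^{-1/2}$ for all $i\ge1$. So each term of Leibniz's formula for $\nabla^j(F^2)$ in which both factors are differentiated has norm at most $\tau^j/n\le\tau^j(\delta/n)^{1/2}$.

The next lemma says that a law acts on $\mathcal F_\tau$ like a Gaussian, provided one noisy observation hardly changes its mean and covariance. We write $\|\cdot\|_1$ for the trace norm.

**Lemma 4.** *Let $\zeta\in\mathbb R^n$ be square integrable, with mean $m$ and covariance $\Sigma$. Let $y=\zeta+h^{-1/2}g$, where $h>0$ and $g$ is an independent standard Gaussian vector. Put $m'=E[\zeta|y]$ and $\Sigma'=\operatorname{Cov}(\zeta|y)$. Let $G$ be centered Gaussian with any covariance $\Gamma$. Then, for all $F\in\mathcal F_\tau$,*
$$|EF(\zeta)-EF(m+G)|\le\frac\tau{\sqrt n}E|m'-m|+\frac{\tau^2}nE\|\Sigma'-\Gamma\|_1+\tau e^{\tau^2/2h}\Big(\frac{\delta\operatorname{Tr}\Sigma}n\Big)^{1/2}. \tag{24}$$

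**Proof.** The derivative bounds show that $F$ extends to an entire function of exponential type. With a further independent standard Gaussian vector $g'$, define
$$\Xi(y)=E_{g'}\,\nabla F(y+ih^{-1/2}g').$$
Expand around $\zeta$. Since $E_{g'}(g+ig')^{\otimes j}$ is the Wick power $:\!g^{\otimes j}\!:$, we get
$$\Xi(y)=\nabla F(\zeta)+h^{-1/2}\nabla^2F(\zeta)g+\Xi_2,\qquad\Xi_2=\sum_{j\ge2}\frac{h^{-j/2}}{j!}\nabla^{j+1}F(\zeta)\big[:\!g^{\otimes j}\!:\big].$$
Orthogonality of Wick powers gives $E[\Xi|\zeta]=\nabla F(\zeta)$ and
$$E|\Xi_2|^2=\sum_{j\ge2}\frac{h^{-j}}{j!}E\|\nabla^{j+1}F(\zeta)\|_{HS}^2\le\tau^2e^{\tau^2/h}\,\frac\delta n .$$

Because $\Xi$ is a function of $y$ alone,
$$E\langle\zeta-m,\nabla F(\zeta)\rangle=E\langle\zeta-m,\Xi\rangle=E\langle m'-m,\Xi\rangle .$$
We insert the three terms of $\Xi$ on the right. The first contributes at most $\tau n^{-1/2}E|m'-m|$ in modulus. The third contributes at most the last term of (24), since $E|m'-m|^2\le\operatorname{Tr}\Sigma$.

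For the second term, note that the law of $\zeta$ given $y$ is its original law multiplied by $e^{h\langle y,z\rangle-h|z|^2/2}$ and normalized. Hence $\nabla_ym'=h\Sigma'$. Integrate by parts in $g$ at fixed $\zeta$, which is allowed because $m'$ is smooth and square integrable and $\Sigma'$ is integrable. This gives
$$h^{-1/2}E\langle m'-m,\nabla^2F(\zeta)g\rangle=E\operatorname{Tr}\Sigma'\nabla^2F(\zeta).$$
It differs from $E\operatorname{Tr}\Gamma\nabla^2F(\zeta)$ by at most $\tau^2n^{-1}E\|\Sigma'-\Gamma\|_1$.

So $|\mathcal R(F)|$ is bounded by the right side of (24). For $F_\theta$ the same bound holds with an extra factor $\theta$, and (23) concludes the proof. ∎

### 6.3 Proof of Theorem III

We use the coordinates $\zeta=(1+\Omega)^{1/2}V$. The map $\zeta\mapsto V$ is a contraction, and $\langle V,\Omega V\rangle\le|\zeta|^2$. By (9) and (10), $\operatorname{tr}\cos\tau H$ and $\operatorname{tr}\sin\tau H$ belong to $\mathcal F_{|\tau|}$ as functions of $\zeta$.

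Fix a small $t>0$ and a large integer $T$, and put
$$h=t/T,\qquad M=T^{1/4}/t .$$
Make observations $y_i=\zeta+h^{-1/2}g_i$, $i\ge1$, with independent standard Gaussian vectors $g_i$. Let $a_j$ and $\Sigma_j$ be the mean and covariance of $\zeta$ given $y_1,\dots,y_j$, and let $E_j$ be the conditional expectation. Define
$$Q_j=(1+\Sigma_j/M)^{-1},\qquad\Gamma_j=\Sigma_jQ_j=M(1-Q_j).$$
Then $\Gamma_j\le\Sigma_j$ and $\Gamma_j\le M$.

The sequence $E\operatorname{Tr}\Sigma_j$ is nonincreasing. Estimating $\zeta$ by the average of $y_1,\dots,y_T$ shows that $E\operatorname{Tr}\Sigma_T\le n/t$. We look for an index $j\in[T,2T)$ at which the next observation changes little.

*The means.* Orthogonality of martingale increments gives
$$\sum_{j\ge T}E|a_{j+1}-a_j|^2\le n/t. \tag{25}$$

*The large eigenvalues.* Given $y_1,\dots,y_j$, the best affine estimator of $\zeta$ from $y_{j+1}$ has error covariance $\Sigma_j(1+h\Sigma_j)^{-1}$. The conditional mean does at least as well, so
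$$h\operatorname{Tr}\Sigma_j^2(1+h\Sigma_j)^{-1}\le\operatorname{Tr}\Sigma_j-E_j\operatorname{Tr}\Sigma_{j+1}.$$
Since $Mh\le1$, we have $\Sigma_j-\Gamma_j=\Sigma_j^2(M+\Sigma_j)^{-1}\le M^{-1}\Sigma_j^2(1+h\Sigma_j)^{-1}$. Summing over $j$,
$$\sum_{j\ge T}E\|\Sigma_j-\Gamma_j\|_1\le\frac n{Mht}=\frac{nT^{3/4}}t . \tag{26}$$

*The truncated covariances.* Write $Q=Q_j$ and $Q'=Q_{j+1}$. Since $Q'\le1$,
$$(Q'-Q)^2\le(Q'-Q)Q'^{-1}(Q'-Q)=Q'-Q+M^{-1}Q(\Sigma_{j+1}-\Sigma_j)Q .$$
As $E_j\Sigma_{j+1}\le\Sigma_j$, we get $E\|Q_{j+1}-Q_j\|_{HS}^2\le E\operatorname{Tr}(Q_{j+1}-Q_j)$. The right sides sum to at most $n$. By Cauchy–Schwarz,
$$\sum_{j=T}^{2T-1}E\|\Gamma_{j+1}-\Gamma_j\|_1\le Mn\sqrt T=\frac{nT^{3/4}}t . \tag{27}$$

Averaging (25)–(27), we find a deterministic $j\in[T,2T)$ such that
$$n^{-1/2}E|a_{j+1}-a_j|+n^{-1}E\|\Sigma_{j+1}-\Gamma_j\|_1\le\eta:=(tT)^{-1/2}+2t^{-1}T^{-1/4}.$$
Let $Y=(y_1,\dots,y_j)$. Let $\gamma_Y$ be the Gaussian law under which $\zeta$ has mean $a_j$ and covariance $\Gamma_j$. It is $M$-bounded, and its mean and covariance are as stated in the theorem.

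*The spectrum.* Apply Lemma 4 to the law of $\zeta$ given $Y$, with $\Gamma=\Gamma_j$. Call the right side of (24) $\Delta_\tau(Y)$. Then
$$E\Delta_\tau(Y)\le(\tau+\tau^2)\,\eta+\tau e^{\tau^2/2h}(\delta/t)^{1/2}. \tag{28}$$
Let $F$ be $\operatorname{tr}\cos\tau H$ or $\operatorname{tr}\sin\tau H$, with $\tau\ge0$, and assume $\delta\le1$. Both $F$ and $F^2$ lie in $\mathcal F_{2\tau}$. Also $\operatorname{Var}_{\gamma_Y}F\le M\tau^2/n\le M\tau^2\delta$. Expanding the square,
$$E\Big(F(\zeta)-\int F\,d\gamma_Y\Big)^2\le3E\Delta_{2\tau}(Y)+M\tau^2\delta . \tag{29}$$

*The entropy.* Let $\mu_Y$ be the law of $V$ given $Y$. Then $ES(\mu_Y)=S(\mu)+I$, where $I$ is the mutual information of $V$ and $Y$. The entropy inequality gives
$$E|V|^2\le4S(\mu)+4\log\int e^{|V|^2/4}d\mathbf P\le(4K+2)n .$$
The average of $y_1,\dots,y_j$ is a sufficient statistic, with noise variance at least $1/(2t)$. Use the capacity of the Gaussian channel in a real orthonormal eigenbasis of $\Omega$, indexed by $r$. Since $\log(1+x)\le\sqrt x$ and $\sum_r(1+\omega_r)=2n$,
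$$I\le\frac12\sum_r\log\big(1+2t(1+\omega_r)EV_r^2\big)\le\big(tn\,E|V|^2\big)^{1/2}\le n\sqrt{t(4K+2)} .$$

Replacing $\mu_Y$ by the Gaussian law with the same mean and covariance does not increase $S$. Lowering the covariance from $\Sigma_j$ to $\Gamma_j$ then increases $S$ by at most $\frac12\log\det(1+\Sigma_j/M)\le\operatorname{Tr}\Sigma_j/(2M)$. Hence
$$ES(\gamma_Y)\le S(\mu)+n\sqrt{t(4K+2)}+\tfrac12nT^{-1/4}. \tag{30}$$

*Choice of parameters.* Choose $\tau_0$ so that the range $|\tau|>\tau_0$ contributes at most $\epsilon/2$ to the distance $d$. Choose $t$ with $\sqrt{t(4K+2)}=\epsilon/2$. Then take $T$ large, and finally $\delta_0$ small. By (28) and (29), the range $|\tau|\le\tau_0$ contributes at most $\epsilon/2$ to $E\,d(L(V),L(\gamma_Y))$. By (30), the entropy bound holds. All choices depend only on $K$ and $\epsilon$. ∎

**Proof of the Corollary.** By the Gibbs variational principle, the left side of (5) is the minimum of $\int\Phi(L(V))\,d\mu+S(\mu)/n$ over all laws $\mu$. This gives one inequality. The minimizer satisfies $S(\mu)\le2n\sup|\Phi|$, so Theorem III applies to it. By that theorem and (14), the value of the functional at $\gamma_Y$ exceeds the minimum, on average, by at most
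$$\epsilon+\operatorname{Lip}(\Phi)\big(\epsilon+3\sqrt{M\delta}\big).$$
Let $\delta\to0$ and then $\epsilon\to0$. ∎

### 6.4 Proof of Theorem IV

Let $\mathcal C\subset[-a,a]$ and fix $s>\operatorname{cap}(\mathcal C)^2$. The capacity is the limit of $(\min_P\sup_{\mathcal C}|P|)^{1/j}$, where $P$ runs over monic polynomials of degree $j$ [Ra, §5.5]. So there is a real monic $P$, of even degree $j$, with $P^2\le s^j$ on $\mathcal C$.

Put $\mathcal A=\{\operatorname{spec}H\subset\mathcal C\}$. Suppose that $-n^{-1}\log\mathbf P(\mathcal A)\to c<\infty$ along a subsequence. We show that $c\ge J(s)$.

Apply Theorem III to $\mu=\mathbf P(\cdot|\mathcal A)$, for which $S(\mu)=-\log\mathbf P(\mathcal A)$. Let $\epsilon\to0$ so slowly that $\delta\le\delta_0$ and $M\le\sqrt R$. The event $d(L(V),L(\gamma_Y))\le\sqrt\epsilon$ has probability at least $1-\sqrt\epsilon$, and $S(\gamma_Y)\ge0$. So we can select a potential $V\in\mathcal A$ and a law $\gamma=\gamma_Y$ with
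$$d(L(V),L(\gamma))\to0,\qquad S(\gamma)\le(c+o(1))\,n .$$

Use the notation of Section 4.3 for $\gamma$. Since $\|H\|\le a$ on $\mathcal A$, the last sentence of Theorem III gives $\|A_0\|\le a$ and $\mathcal K(1)\le E[H^2|Y]\le a^2$. By (11), $L_{\rm free}$ is supported in $[-3a,3a]$. By (14), $v\to0$.

Along a further subsequence, $L(V)$ tends to a measure $\nu$ supported in $\mathcal C$. Then $L(\gamma)\to\nu$, and $L_{\rm free}\to\nu$ by (13). Therefore
$$\int P^2\,dL_{\rm free}\le s^j+o(1). \tag{31}$$

The left side of (31) is the squared norm of $P(H_{\rm free})$ applied to $1\otimes\text{vacuum}$. Since $P$ is monic, the $j$-particle component of this vector is
$$\sum_{i_1,\dots,i_j}A_{i_1}\cdots A_{i_j}\otimes a_{i_1}^*\cdots a_{i_j}^*\,\text{vacuum},$$
whose squared norm is $\operatorname{tr}\mathcal K^j(1)$. The map $\mathcal K$ is self-adjoint for the inner product $\operatorname{tr}A^*B$, the matrix $1$ is a unit vector, and $j$ is even. Jensen's inequality gives $\operatorname{tr}\mathcal K^j(1)\ge(\operatorname{tr}\mathcal K(1))^j$. So (31) implies
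$$\operatorname{tr}\mathcal K(1)\le s+o(1).$$

Let $\gamma^\circ$ be the centered Gaussian law with the covariance of $\gamma$. By (8), for every $\lambda\ge0$,
$$\frac{S(\gamma)}n\ge\frac{S(\gamma^\circ)}n\ge\frac12\big[\varphi_R(\lambda)-\lambda\operatorname{tr}\mathcal K(1)\big]\ge\frac12[\varphi(\lambda)-\lambda s]-o(1).$$
Hence $c\ge J(s)$. Letting $s\downarrow\operatorname{cap}(\mathcal C)^2$ proves the upper bound.

Finally let $\mathcal C=[x_0-r,x_0+r]$ with $r>0$, so that $\operatorname{cap}(\mathcal C)=r/2$. Take $s<\min(1,r^2/4)$, and translate $\gamma_{\lambda(s)}$ by the constant potential $x_0\sqrt N$. This adds $x_0$ to $H$, and it adds $x_0^2N/2=o(n)$ to the entropy. By Lemma 3(a), $\mathcal A$ has probability tending to $1$ under the translated law. So (15) gives $\liminf n^{-1}\log\mathbf P(\mathcal A)\ge-J(s)$. Let $s\uparrow\min(1,r^2/4)$. ∎
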